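# Counting and Listing the Sparse Covariance Matrices Compatible with Compositional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-ratio variances of a $p$-part composition determine the covariance matrix of the latent log-abundances only up to $p$ free parameters, and sparsity is the usual means of removing this ambiguity. We determine how much ambiguity can remain when each row has at most $d$ nonzero off-diagonal entries. Let $g=p-2-2d$. If $g\le0$, infinitely many such matrices can fit the same log-ratio variances. If $g\ge1$ and $\kappa=p/g$, we prove that at most $2^{(4+o(1))\kappa}$ can, as $\kappa\to\infty$. We construct examples with $2^{(1-o(1))\kappa}$ when also $g\to\infty$. The upper bound comes from a randomized algorithm that is stable under noise. For sub-Gaussian log-abundances, a known degree bound with $g\ge1$, and $n\ge\log p$ observations, it gives a list of at most $2^{(4+o(1))\kappa}$ estimates. With high probability one of them has entrywise error $O(\sqrt{(\log p)/n})$, uniformly in $d$. Exponential dependence on $\kappa$ is unavoidable in the length of the list. Under the exponential time hypothesis, it is also unavoidable in the time needed to decide whether any sparse matrix fits.

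## 1 Introduction

Sequencing a microbial community reveals the proportions of its taxa, while questions about co-occurrence concern their absolute abundances. In the standard model (Aitchison 2003), a positive latent vector $\mathbf W\in\mathbb R^p$, the *basis*, is observed only through the composition $\mathbf X$ with $X_j=W_j/\sum_iW_i$. The target is the covariance matrix $\boldsymbol\Omega_0=(\omega^0_{ij})$ of $\mathbf Y=\log\mathbf W$. The data give access to the *variation matrix* $\mathbf T_0$, whose entries are
$$
\tau^0_{ij}=\operatorname{Var}\{\log(X_i/X_j)\}=\omega^0_{ii}+\omega^0_{jj}-2\omega^0_{ij}. \tag{1}
$$
These equations leave the diagonal of $\boldsymbol\Omega_0$ free. Network methods for microbiome data resolve this by looking for a sparse solution (Friedman and Alm 2012; Ban, An, and Jiang 2015; Fang et al. 2015).

Cao, Lin, and Li (2019) examined when this is justified. They showed that a bound on the total number of correlated pairs guarantees uniqueness only up to about $p/2$ pairs, and they turned to row sparsity and approximate identifiability. When each row has at most $s=o(p)$ nonzero entries, their composition-adjusted thresholding (COAT) estimator has spectral norm error $O_p\{s(\sqrt{(\log p)/n}+s/p)\}$. The approach has been extended to heavy tails (Li et al. 2023) and to precision matrices (Zhang, Wang, and Lin 2023). Molstad, Ekvall, and Suder (2024) obtained a Frobenius norm bound with no approximation term, again for $s=o(p)$.

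This theory does not cover networks whose degrees are proportional to $p$. Such networks are plausible at the genus level. Table 3 in the 2016 preprint of Cao, Lin, and Li reports 245 correlations among 40 genera in lean subjects, an estimated average degree above $p/4$. At this density the sparse solution of (1) need not be unique. We therefore ask how many sparse solutions there can be, and whether they can be recovered from a sample.

Let $N(p,d)$ be the largest number of covariance matrices with maximum degree at most $d$ that share a variation matrix, and put
$$
g=p-2-2d,\qquad \kappa=p/g\quad(\text{for }g\ge1).
$$
Our main result is that $N(p,d)$ is finite exactly when $g\ge1$, and that
$$
(1-o(1))\kappa\le\log_2N(p,d)\le(4+o(1))\kappa\qquad\text{as }\kappa,g\to\infty .
$$
For sub-Gaussian data with $n\ge\log p$ and a known $d$ with $g\ge1$, we construct a list of $2^{O(\kappa)}$ estimates. With high probability, one of them satisfies the error and support recovery guarantees of COAT without the term $s/p$. The constants in these guarantees do not deteriorate as $d$ approaches $p/2$. Two lower bounds show that the exponential dependence on $\kappa$ is needed, the computational one under the exponential time hypothesis.

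Several of our ideas come from other areas. Returning a list goes back to coding theory (Elias 1957) and is familiar in robust estimation (Charikar, Steinhardt, and Valiant 2017). Alev et al. (2020) list decode binary direct sum codes under a bound on the total number of errors, and Lerman and Shi (2022) study unique recovery from corrupted pairwise measurements. Recovering a variance from three pairwise differences is due to Grubbs (1948). Guessing a solution on a random sample and completing it by voting is the method of Arora, Karger, and Karpinski (1999) and Karpinski and Schudy (2009); see also Méot et al. (2021). Counting solutions by the probability that an algorithm finds each one follows Karger and Stein (1996) and Paturi, Pudlák, and Zane (1999).

A vote with relative margin $1/\kappa$ ordinarily requires about $\kappa^2$ guesses, so a direct use of these methods gives an exponent quadratic in $\kappa$. Our main technical contribution is to use the additive form of (1) to make it linear.

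Section 2 describes the identified set and gives the example behind the lower bound. Section 3 presents the algorithm and the estimator, and Section 4 states the main theorems. Section 5 discusses what remains open. Proofs are in the Appendix.

## 2 Finite Identifiability of the Covariance Model

Write $[p]=\{1,\dots,p\}$ and $\mathbf 1=(1,\dots,1)^T$. The spectral norm is $\|\cdot\|_2$, and $\|\cdot\|_{\max}$ is the largest absolute entry of a vector or matrix. The *degree* of a symmetric matrix is $\deg\boldsymbol\Omega=\max_i\#\{j\ne i:\omega_{ij}\ne0\}$. Let $\mathbf T(\boldsymbol\Omega)$ be the matrix defined by the right side of (1), and set
$$
\mathcal I_d(\mathbf T)=\{\boldsymbol\Omega\succ0:\ \mathbf T(\boldsymbol\Omega)=\mathbf T,\ \deg\boldsymbol\Omega\le d\},\qquad N(p,d)=\sup_{\mathbf T}|\mathcal I_d(\mathbf T)| .
$$
Apart from a bound on the variances, which can be met by rescaling, the degree constraint defines the class of Cao, Lin, and Li with $q=0$ and $s_0(p)=d+1$. It says that each row has at least
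$$
z=p-1-d=d+g+1=(p+g)/2
$$
off-diagonal zeros.

Two symmetric matrices have the same variation matrix exactly when they differ by $\mathbf a\mathbf 1^T+\mathbf 1\mathbf a^T$ for some vector $\mathbf a$. A member of $\mathcal I_d(\mathbf T)$ is thus determined by its diagonal. If $\mathbf Y$ is normal with mean zero, all members of $\mathcal I_d(\mathbf T)$ give the same law for the log-ratios, and hence for $\mathbf X$.

The following elementary facts locate the range of interest.

**Proposition 1.** *We have $N(p,d)=1$ if $p\ge4d+3$, $N(p,d)=2$ if $3d+3\le p\le4d$, and $N(p,d)=\infty$ if $g\le0$.*

As $d$ approaches $p/2$, the count grows exponentially in $\kappa$. To see this, let $g\ge1$, let $b$ be a positive divisor of $g$, and put
$$
m=g+b,\qquad r=\lfloor z/m\rfloor-1 .
$$
Assume $r\ge1$. Partition $[p]$ into *classes*: $K_1,\dots,K_{2r}$ of size $m$, a class $K_-$ of size $z-rm\ge m$, and a class $K_+$ of size $z-rm-g\ge b$. Divide each class other than $K_+$ into $g/b$ *cells* of size $b$ and one further cell holding the remainder. The class $K_+$ is a single cell.

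Let $\mathbf B$ and $\mathbf D$ be the 0–1 matrices indicating that two indices share a class or a cell, respectively. For $A\subset[2r]$ with $|A|=r$, let $\boldsymbol\sigma_A$ equal $-1$ on $K_-\cup\bigcup_{a\in A}K_a$ and $+1$ elsewhere. Define
$$
\boldsymbol\Omega_A=\mathbf I+\mathbf D+\frac bp\Big\{\mathbf B+\frac12\big(\boldsymbol\sigma_A\mathbf 1^T+\mathbf 1\boldsymbol\sigma_A^T\big)\Big\}. \tag{2}
$$

**Proposition 2.** *The $\binom{2r}{r}$ matrices (2) have degree at most $d$, a common variation matrix, and pairwise different supports. Each satisfies $\boldsymbol\Omega_A\succeq\mathbf I$, has diagonal entries at most 3, and has nonzero entries at least $b/p$ in absolute value. Any two are at spectral distance at least $b\sqrt{2m/p}$.*

## 3 A List Estimator for Compositional Data

Throughout this section $g\ge1$. Let $\mathbf T=(\tau_{ij})$ be any symmetric matrix with zero diagonal, and let $\eta\ge0$. Call $\mathbf a\in\mathbb R^p$ *$\eta$-feasible* for $\mathbf T$ if each of the sets
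$$
Z_i=\{j\ne i:\ |\tau_{ij}-a_i-a_j|\le\eta\} \tag{3}
$$
has at least $z$ elements. The diagonal of a member of $\mathcal I_d(\mathbf T)$ is $0$-feasible. Section 3.1 gives an algorithm that has a chance of finding any feasible vector, and Section 3.2 turns it into an estimator.

### 3.1 Guessing and Voting

Set
$$
\varepsilon=\tfrac12\kappa^{-1/3},\qquad \ell=\lceil6\log(8\kappa/\varepsilon)\rceil,\qquad R_1=\lceil\ell/\varepsilon^2\rceil,\qquad R_2=\lceil2\kappa\ell\rceil .
$$
Random draws are independent and uniform unless stated otherwise.

**Step 1 (two candidates per coordinate).** Draw $3\ell$ triples $(j_t,j_t',j_t'')\in[p]^3$ and put
$$
\tilde a_t=\tfrac12\big(\tau_{j_tj_t'}+\tau_{j_tj_t''}-\tau_{j_t'j_t''}\big).
$$
For each $i$, let $u_i(-1)\le u_i(1)$ be the $\ell$th and $2\ell$th smallest of the numbers $\tau_{ij_t}-\tilde a_t$. Put $w_i=u_i(1)-u_i(-1)$ and
$$
V_k=\{i:w_i>12k\eta\},\qquad k=1,2,3 .
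$$

It remains to choose a *label* $\pm1$ for each coordinate, and we do so by voting. For $i\in V_2$, $j\in[p]$, and $y=\pm1$, define the vote $f_{ij}(y)$ to be the sign $x$ for which
$$
|\tau_{ij}-u_i(x)-u_j(y')|\le6\eta .
$$
Here $y'=y$ if $j\in V_1$, while either value of $y'$ is allowed if $j\notin V_1$. At most one $x$ qualifies, because $w_i>24\eta$. If none does, set $f_{ij}(y)=0$ and say that $j$ abstains.

For $j\notin V_1$ the vote does not depend on $y$. For $j\in V_1$, if $f_{ij}(1)=x$ and $f_{ij}(-1)=x'$ are both nonzero, then $|u_i(x)-u_i(x')+w_j|\le12\eta$. Since $w_j>12\eta$, we obtain
$$
j\in V_1,\quad f_{ij}(1)f_{ij}(-1)\ne0\quad\Longrightarrow\quad f_{ij}(y)\equiv-y\ \text{ and }\ |w_i-w_j|\le12\eta . \tag{4}
$$
In all cases, therefore, $f_{ij}(y)+yI(j\in V_1)$ takes a single value $c_{ij}$ on the set $\{y:f_{ij}(y)\ne0\}$. Take $c_{ij}=0$ if this set is empty, and define
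$$
h_{ij}(y)=f_{ij}(y)+yI(j\in V_1)-c_{ij},\qquad c_i=\sum_{j=1}^pc_{ij}.
$$
Since $|c_{ij}|\le2$,
$$
h_{ij}(y)=0\ \text{ if }f_{ij}(y)\ne0,\qquad |h_{ij}(y)|\le3\ \text{ otherwise}. \tag{5}
$$

**Step 2 (labels).** Toss a fair coin to choose between (a) and (b).

(a) Draw indices $J_t\in[p]$ and signs $y_t$ for $t\le R_1$. For $i\in V_3$, let $\hat x_i$ be the sign of $\sum_tf_{iJ_t}(y_t)$.

(b) Draw $i^*\in[p]$ and $\hat s\in[-p,p]$, and start with scores $S_i=0$ for $i\in V_2$. For $t=1,\dots,R_2$, draw $J_t\in[p]$ and propose a label as follows:

- if $J_t\in V_2$, propose $y=\pm1$ with probability $1/(1+4^{-yS_{J_t}})$;
- if $J_t\in V_1\setminus V_2$, $i^*\in V_3$, and some $y$ has $f_{i^*J_t}(y)\ne0$, propose that $y$, which is unique by (4);
- otherwise propose $+1$.

Obtain $y_t$ by reversing the proposal with probability $\varepsilon$, and update all scores by
$$
S_i\leftarrow S_i+\frac{\log2}{3}\,h_{iJ_t}(y_t)+\frac{c_i-\hat s}{4p}. \tag{6}
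$$
After the last round, let $\hat x_i$ be the sign of $S_i$ for $i\in V_3$.

**Step 3 (correction).** Set $\hat x_j=1$ for $j\notin V_3$ and in case of a tie. Output $\hat{\mathbf a}$, where
$$
\hat a_i=\operatorname*{median}_{j\in[p]}\{\tau_{ij}-u_j(\hat x_j)\}.
$$

Property (5) explains why about $\kappa$ guessed bits suffice. Apart from abstentions, every vote total depends on the labels only through their sum over $V_1$, and $\hat s$ is a guess of this one number. Abstentions add noise, but each of them also widens the margin of the correct label. Branch (b) exploits this by sequential prediction under logarithmic loss (Cesa-Bianchi and Lugosi 2006). The index $i^*$ and branch (a) handle the difficulty caused by coordinates whose two candidates are barely separated.

**Proposition 3.** *There is an absolute constant $C_0$ such that, with $L_\kappa=2^{4\kappa+C_0\kappa^{3/4}}$, every $\eta$-feasible vector $\mathbf a$ satisfies*
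$$
P(\|\hat{\mathbf a}-\mathbf a\|_{\max}\le40\eta)\ge1/L_\kappa .
$$
*Consequently, a set of $\eta$-feasible vectors with pairwise $\|\cdot\|_{\max}$-distances greater than $80\eta$ has at most $L_\kappa$ elements.*

### 3.2 Pruning and Thresholding

Given independent compositions $\mathbf X_1,\dots,\mathbf X_n$ distributed as $\mathbf X$, let $\hat\tau_{ij}$ be the empirical variance of $\log(X_{ki}/X_{kj})$, $k\le n$. Run the algorithm $\lceil L_\kappa\log p\rceil$ times on $\widehat{\mathbf T}=(\hat\tau_{ij})$ with
$$
\eta=C_1\sqrt{(\log p)/n}. \tag{7}
$$
Discard the outputs that are not $81\eta$-feasible. Scan the others, keeping a vector only if it is farther than $6480\eta$ in $\|\cdot\|_{\max}$ from all those already kept. For each kept vector $\mathbf a$, form $\widehat{\boldsymbol\Omega}=(\hat\omega_{ij})$ by
$$
\tilde\omega_{ij}=\tfrac12(a_i+a_j-\hat\tau_{ij}),\qquad \hat\omega_{ij}=\tilde\omega_{ij}I(|\tilde\omega_{ij}|>\lambda),\qquad\lambda=6521\eta .
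$$
These matrices make up the list $\widehat{\mathcal L}$. One run takes $O(p^2\log p)$ arithmetic operations, and the whole procedure takes $O(np^2)+2^{O(\kappa)}p^2\log^2p$.

## 4 Theoretical Properties

### 4.1 Assumptions

The following conditions are needed only for the estimation result, Theorem 2.

**Condition 1.** For some constant $\alpha>0$, $\max_jE\exp\{\alpha(Y_j-EY_j)^2\}\le2$.

**Condition 2.** $\deg\boldsymbol\Omega_0\le d$ for a known integer $d\le(p-3)/2$, and $\log p\le n$.

Condition 1 is the tail condition of Cao, Lin, and Li. The degree bound in Condition 2 is the same as $g\ge1$. It replaces their requirement $d=o(p)$, and by Proposition 1 no larger bound keeps the identified set finite.

### 4.2 Main Results

The first theorem determines the exponential order of the ambiguity.

**Theorem 1 (Size of the identified set).** *For all $p$ and $d\ge0$ with $g\ge1$,*
$$
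\frac{g}{g+1}\,\kappa-\log_2(\kappa+1)-3\ \le\ \log_2N(p,d)\ \le\ 4\kappa+C_0\kappa^{3/4}.
$$

If $d\le(1/2-\delta)p$ for a fixed $\delta>0$, the number of compatible networks is thus at most $2^{O(1/\delta)}$ for all large $p$, and this dependence on $\delta$ is sharp. More generally, $N(p,d)$ is polynomial in $p$ exactly when $g$ is at least of order $p/\log p$.

A list of the same exponential order suffices when the variation matrix is estimated.

**Theorem 2 (Rate of convergence and support recovery).** *Assume Conditions 1 and 2, and let $C_1$ in (7) be sufficiently large depending only on $\alpha$. Then $|\widehat{\mathcal L}|\le L_\kappa$. With probability at least $1-2/p$, some $\widehat{\boldsymbol\Omega}\in\widehat{\mathcal L}$ vanishes wherever $\boldsymbol\Omega_0$ does and satisfies*
$$
\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega_0\|_{\max}\le C\sqrt{\frac{\log p}{n}},\qquad
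\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega_0\|_2\le C(\deg\boldsymbol\Omega_0+1)\sqrt{\frac{\log p}{n}},
$$
*where $C$ depends only on $\alpha$. If all nonzero entries of $\boldsymbol\Omega_0$ exceed $C\sqrt{(\log p)/n}$ in absolute value, this matrix has the same signs as $\boldsymbol\Omega_0$.*

These bounds have the order obtained by thresholding when the basis is observed (Bickel and Levina 2008). The parameter $\kappa$ does not appear in them. The next theorem shows that a list of subexponential length can fail badly, however many samples are available.

**Theorem 3 (Length of the list).** *Let $g\ge1$, $\kappa\ge7$, and $r=\lfloor(\kappa-3)/4\rfloor$. Consider any sample size and any possibly randomized procedure that returns at most $L$ matrices from the compositions. There is a matrix $\boldsymbol\Omega_0\succeq\mathbf I$ of degree at most $d$, with variances at most 3 and nonzero entries at least $1/\kappa$ in absolute value, for which the following holds when $\mathbf Y\sim N_p(\mathbf 0,\boldsymbol\Omega_0)$. With probability at least $1-2L/\binom{2r}{r}$, every returned matrix has the wrong support and spectral norm error at least $p\kappa^{-3/2}$.*

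One might hope to save computation by asking for just one sparse solution. The exponential time hypothesis (ETH; Impagliazzo and Paturi 2001) asserts that, for some $c>0$, satisfiability of 3-CNF formulas in $k$ variables cannot be decided in time $O(2^{ck})$.

**Theorem 4 (Computation).** *From a 3-CNF formula in $k$ variables one can construct, in polynomial time, integers $p,d$ with $g\ge1$ and $\kappa\le8k+3$, and an integer variation matrix $\mathbf T$, such that the members of $\mathcal I_d(\mathbf T)$ correspond one-to-one to the satisfying assignments. Every member has degree exactly $d$.*

*Hence deciding whether $\mathcal I_d(\mathbf T)$ is nonempty is NP-hard, even when $g\ge1$. Under ETH, it cannot be done in time $2^{o(\kappa)}$ times a polynomial in the input length.*

The same conclusion holds for randomized algorithms under the randomized form of ETH. The formula with no clauses gives $2^k$ compatible matrices, all of the least possible degree. Minimizing the degree therefore does not remove the exponential ambiguity.

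## 5 Discussion

Row sparsity restricts the basis covariance matrix to finitely many possibilities for every $d\le(p-3)/2$, far beyond the range $d=o(p)$ of approximate identifiability. In the worst case their number is exponential in $p/(p-2-2d)$.

We have not determined the base of this exponential. As $\kappa,g\to\infty$ it lies between 2 and 16, and we know of no construction that beats (2). We also do not claim that the rates in Theorem 2 are minimax among list estimators. The constants in the algorithm were chosen for ease of proof, and we have not studied it numerically. Finally, for normal data the members of an identified set cannot be told apart from compositions alone. Choosing among them requires outside information, such as measurements of total abundance.

## Appendix: Proofs

### A.1 Proof of Proposition 1

Suppose $g\ge1$, and let $\boldsymbol\Delta\ne\mathbf 0$ be the difference of the diagonals of two members of $\mathcal I_d(\mathbf T)$. In row $i$ the two matrices have at least $p-1-2d=g+1$ common zeros, and (1) gives $\Delta_j=-\Delta_i$ at each of them. Hence, if $\boldsymbol\Delta$ takes a value $v$, it takes each of $-v$ and $v$ at least $g+1$ times. If $p\ge4d+3$, then $2(g+1)>p$, which rules out $v\ne0$. So $N(p,d)=1$.

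If $p\ge3d+3$, then $3(g+1)>p$, so $\boldsymbol\Delta$ takes exactly two values $\pm v$. Given three members, the differences $\boldsymbol\Delta$, $\boldsymbol\Delta'$, and $\boldsymbol\Delta-\boldsymbol\Delta'$ each have entries of constant absolute value. Thus $\Delta_i\Delta_i'$ is constant, and the three differences have the same two level sets. A pair inside the larger level set is a zero of at most one of the three matrices. Counting nonzero entries in one of its rows gives $3d\ge2(p/2-1)$, a contradiction. So $N(p,d)\le2$.

For the examples, let $\sigma_i=1$ for $i\le\lceil p/2\rceil$ and $\sigma_i=-1$ otherwise, and let $\delta>0$ be small. For $k=0,1$, consider the matrix with entries
$$
I(i=j)+\delta(\sigma_i+\sigma_j)\{k-I(i+j\text{ is odd})\}.
$$
These two matrices are positive definite, share a variation matrix, and have degree at most $\lceil p/4\rceil$. So $N(p,d)\ge2$ when $p\le4d$. The matrices $\mathbf I+\delta(\boldsymbol\sigma\mathbf 1^T+\mathbf 1\boldsymbol\sigma^T)$ share a variation matrix for all $\delta$ and have degree $\lceil p/2\rceil-1$, which is at most $d$ when $g\le0$. ∎

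### A.2 Proof of Proposition 2

The term of (2) that depends on $A$ does not affect the variation matrix. The vector $\boldsymbol\sigma_A$ has $z$ negative and $p-z=d+1$ positive entries. Indices of opposite signs lie in different classes, so the entry joining them is zero. A row with positive sign therefore has at most $d$ nonzero off-diagonal entries.

An index with negative sign has at least $g$ members of its class outside its cell, and the corresponding entries are $(b/p)(1-1)=0$. Its row thus has at most $z-1-g=d$ nonzero off-diagonal entries.

The entries between $K_a$ and $K_+$ are nonzero exactly when $a\notin A$, so the supports differ. The bounds on individual entries follow from (2) and $b/p\le1/2$.

Let $\boldsymbol\Pi$ be the orthogonal projection onto the vectors that are constant on cells. All cells have size at least $b$, so $\mathbf D\succeq b\boldsymbol\Pi$. The vectors $\boldsymbol\sigma_A$ and $\mathbf 1$ lie in the range of $\boldsymbol\Pi$ and have length $\sqrt p$, so
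$$
\tfrac12(\boldsymbol\sigma_A\mathbf 1^T+\mathbf 1\boldsymbol\sigma_A^T)\succeq-p\boldsymbol\Pi .
$$
Together with $\mathbf B\succeq0$, this gives $\boldsymbol\Omega_A\succeq\mathbf I$.

For $A\ne A'$, the vector $\mathbf v=(\boldsymbol\sigma_A-\boldsymbol\sigma_{A'})/2$ is orthogonal to $\mathbf 1$ and has squared length at least $2m$. Hence
$$
\|\boldsymbol\Omega_A-\boldsymbol\Omega_{A'}\|_2=\frac bp\|\mathbf v\mathbf 1^T+\mathbf 1\mathbf v^T\|_2\ge\frac bp\sqrt{2mp}.\qquad∎
$$

### A.3 Proof of Proposition 3

Fix an $\eta$-feasible $\mathbf a$, with sets $Z_i$ as in (3). Note that $\kappa>1$, $\varepsilon<1/2$, and
$$
e^{-\ell/6}\le\frac{\varepsilon}{8\kappa},\qquad |Z_i\cap Z_j|\ge2z-p=g\quad\text{for all }i,j. \tag{A.1}
$$
All implied constants in this proof are absolute.

**The candidates.** Let $F$ be the set of indices $i$ such that $j_t\in Z_i$ for at most $\ell$ values of $t$. Since $|Z_i|>p/2$, Hoeffding's inequality gives $P(i\in F)\le e^{-\ell/6}$. By (A.1) and Markov's inequality, $|F|\le\varepsilon g/4$ with probability at least $1/2$.

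Call the $t$th triple good if $j_t'\in Z_{j_t}$ and $j_t''\in Z_{j_t}\cap Z_{j_t'}$. Given all the $j_t$, the triples are good independently, each with probability at least $zg/p^2\ge1/(2\kappa)$. Thus
$$
P(|F|\le\varepsilon g/4\text{ and all triples are good})\ge\tfrac12(2\kappa)^{-3\ell}. \tag{A.2}
$$
From now on, condition on an outcome of Step 1 in this event.

A good triple has $|\tilde a_t-a_{j_t}|\le3\eta/2$. For $i\notin F$, at least $\ell+1$ of the numbers $\tau_{ij_t}-\tilde a_t$ therefore lie within $5\eta/2$ of $a_i$. Any $\ell+1$ consecutive ranks out of $3\ell$ include $\ell$ or $2\ell$. So one of the candidates $u_i(\pm1)$ is within $5\eta/2$ of $a_i$. For $i\in V_1\setminus F$ let $x_i$ be the label of that candidate, and put $x_i=1$ for all other $i$.

Let $i\in V_2\setminus F$. By the definition of the votes, $f_{ij}(x_j)=x_i$ for every $j\in Z_i\setminus F$. Writing $O_i=\#\{j:f_{ij}(x_j)=0\}$ for the number of abstentions, we obtain
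$$
x_i\sum_{j=1}^pf_{ij}(x_j)\ \ge\ 2(z-|F|)-(p-O_i)\ \ge\ (1-\varepsilon/2)g+O_i . \tag{A.3}
$$

**The correction.** Say that Step 2 *succeeds* if $\hat x_i\ne x_i$ for at most $g/4$ indices $i\in V_3\setminus F$. For $j\notin V_3\cup F$, both candidates lie within $39\eta$ of $a_j$. On success, then, $|u_j(\hat x_j)-a_j|\le39\eta$ for all but at most $g/4+|F|<g/2$ indices $j$.

It follows that, for every $i\in[p]$, more than $z-g/2=p/2$ of the numbers $\tau_{ij}-u_j(\hat x_j)$ lie within $40\eta$ of $a_i$. So does their median. It remains to bound the probability of success, and for this we distinguish two cases by the size of
$$
G=\{i\in V_3\setminus F:\ O_i\le\varepsilon p\}.
$$

**Case 1: $|G|\le g/8$.** With probability $2^{-R_1-1}$, branch (a) is chosen and $y_t=x_{J_t}$ for all $t$. Given this event, the $J_t$ are still independent and uniform. For $i\in V_3\setminus(F\cup G)$, the variables $x_if_{iJ_t}(x_{J_t})\in[-1,1]$ have mean at least $\varepsilon$, by (A.3). Hoeffding's inequality gives
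$$
P(\hat x_i\ne x_i)\le e^{-R_1\varepsilon^2/2}\le e^{-\ell/2}\le1/(16\kappa).
$$
By Markov's inequality, at most $g/8$ of these indices are mislabeled with probability at least $1/2$. Allowing all of $G$ to be mislabeled as well, we find
$$
P(\text{success})\ge2^{-R_1-2}. \tag{A.4}
$$

**Case 2: $|G|>g/8$.** Put $s=\sum_{j\in V_1}x_j$. With probability at least
$$
\frac12\cdot\frac1{8\kappa}\cdot\frac{\varepsilon}{4\kappa}, \tag{A.5}
$$
branch (b) is chosen, $i^*\in G$, and $|\hat s-s|\le\varepsilon g/2$. Condition on such values of $i^*$ and $\hat s$. Let $S_i^*(t)$ be the score after $t$ rounds when (6) is applied with the correct labels $x_{J_1},\dots,x_{J_t}$. It depends only on $J_1,\dots,J_t$.

Fix $i\in V_2\setminus F$. By convexity, $2^{-v/3}\le5/4-v/4$ for $|v|\le3$. Also,
$$
\sum_jh_{ij}(x_j)=\sum_jf_{ij}(x_j)+s-c_i .
$$
Using (5) and then (A.3), we get
$$
\begin{aligned}
\frac1p\sum_j2^{-x_ih_{ij}(x_j)/3}
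&\le1+\frac1{4p}\Big\{O_i-x_i\sum_jh_{ij}(x_j)\Big\}\\
&\le\exp\Big\{\frac{x_i(c_i-s)-(1-\varepsilon/2)g}{4p}\Big\}.
\end{aligned}
$$
The last term of (6) multiplies this average by $\exp\{-x_i(c_i-\hat s)/(4p)\}$. Since $|\hat s-s|\le\varepsilon g/2$ and the $J_t$ are independent,
$$
E\exp\{-x_iS_i^*(t)\}\le e^{-\rho t},\qquad\rho=\frac{1-\varepsilon}{4\kappa}. \tag{A.6}
$$

Let $\mathcal B$ be the event that $x_iS_i^*(R_2)\le0$ for at most $g/4$ indices $i\in V_3\setminus F$. We have $\rho R_2\ge\ell/4$, so (A.6), (A.1), and Markov's inequality give
$$
P(\mathcal B^c)\le4\kappa e^{-\rho R_2}\le\varepsilon .
$$
Step 2 succeeds if $\mathcal B$ occurs and $y_t=x_{J_t}$ for all $t$.

Given all the $J_t$, the probability that every label is correct is $e^{-H}$, where $H=\sum_tH_t$ and $e^{-H_t}$ is the conditional probability that $y_t$ is correct given that the earlier labels are. If the proposal is correct with probability $\pi$, then $y_t$ is correct with probability at least $\max\{(1-\varepsilon)\pi,\varepsilon\}$.

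Put $F'=F\cup\{j:f_{i^*j}(x_j)=0\}$. Since $i^*\in G$, we have $|F'|\le2\varepsilon p$. If $J_t\notin F'\cup V_2$, the proposal is certainly correct: either $J_t\notin V_1$ and $x_{J_t}=1$, or $x_{J_t}$ is the unique label with a nonzero vote for $i^*$. Using $-\log(1-\varepsilon)\le2\varepsilon$, and writing $j=J_t$, we obtain
$$
H_t\le
\begin{cases}
\log(1/\varepsilon),& j\in F',\\
2\varepsilon,& j\notin F'\cup V_2,\\
2\varepsilon+\log\{1+4^{-x_jS_j^*(t-1)}\},& j\in V_2\setminus F'.
\end{cases}
$$

The function $\phi(v)=\log(2^{e^v}-1)$ is convex, being the logarithm of a sum of exponentials with positive coefficients. It has $\phi(0)=0$ and $\phi'(0)=\log4$. Hence $\phi(v)\ge v\log4$, that is,
$$
\log(1+4^v)\le e^v\log2\qquad\text{for all real }v.
$$
The index $J_t$ is independent of the scores $S^*_i(t-1)$, so (A.6) yields
$$
\begin{aligned}
EH&\le2\varepsilon R_2\{1+\log(1/\varepsilon)\}+(\log2)\sum_{t\ge0}e^{-\rho t}\\
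&\le4\kappa\log2+O\{\kappa^{2/3}\log^2(2\kappa)\}.
\end{aligned}
$$
Here we used $\sum_{t\ge0}e^{-\rho t}\le1+1/\rho\le1+4\kappa+8\varepsilon\kappa$. By Jensen's inequality and $H\ge0$, the conditional probability of success is at least
$$
E\{I(\mathcal B)e^{-H}\}\ \ge\ P(\mathcal B)\exp\Big\{-\frac{EH}{P(\mathcal B)}\Big\}\ \ge\ \tfrac12\exp\{-(1+2\varepsilon)EH\}. \tag{A.7}
$$

**Conclusion.** We have $\ell=O(\log2\kappa)$ and $R_1=O(\kappa^{2/3}\log2\kappa)$. Multiply (A.2) by the smaller of two quantities: the bound (A.4), and the product of (A.5) and (A.7). The result is at least
$$
2^{-4\kappa-O\{\kappa^{2/3}\log^2(2\kappa)\}}\ge1/L_\kappa
$$
for a suitable $C_0$. This proves the first assertion. For feasible vectors more than $80\eta$ apart, the events $\|\hat{\mathbf a}-\mathbf a\|_{\max}\le40\eta$ are disjoint, which proves the second. ∎

### A.4 Proof of Theorem 1

Distinct members of $\mathcal I_d(\mathbf T)$ have distinct $0$-feasible diagonals. Proposition 3 with $\eta=0$ gives the upper bound.

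For the lower bound, take $b=1$ in Proposition 2, so that $r=\lfloor d/(g+1)\rfloor$. Then
$$
N(p,d)\ge\binom{2r}{r}\ge\frac{4^r}{2r+1},
$$
and this is also true when $r=0$. The claim follows from
$$
\kappa\ \ge\ 2r\ \ge\ \frac{2(d-g)}{g+1}=\frac{p+1}{g+1}-3\ \ge\ \frac{g}{g+1}\kappa-3.\qquad∎
$$

### A.5 Proof of Theorem 2

The kept vectors are $81\eta$-feasible and more than $80\cdot81\eta$ apart. By Proposition 3 there are at most $L_\kappa$ of them.

Under Condition 1, the centered log-ratios $Y_i-Y_j-E(Y_i-Y_j)$ are sub-Gaussian with a constant depending only on $\alpha$. Apply Bernstein's inequality to their squares and the sub-Gaussian tail bound to their sample means (Boucheron, Lugosi, and Massart 2013, chap. 2). With a union bound and $\log p\le n$, this gives
$$
P(\|\widehat{\mathbf T}-\mathbf T_0\|_{\max}\le\eta)\ge1-1/p
$$
for sufficiently large $C_1$. On this event, the diagonal $\boldsymbol\omega_0$ of $\boldsymbol\Omega_0$ is $\eta$-feasible for $\widehat{\mathbf T}$.

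By Proposition 3, the conditional probability that no run ends within $40\eta$ of $\boldsymbol\omega_0$ is at most $(1-1/L_\kappa)^{L_\kappa\log p}\le1/p$. An output within $40\eta$ of $\boldsymbol\omega_0$ is $81\eta$-feasible, so some kept vector lies within $6520\eta$ of $\boldsymbol\omega_0$.

For that vector, (1) gives $|\tilde\omega_{ij}-\omega_{ij}^0|\le\lambda$ for all $i,j$. Hence $\hat\omega_{ij}=0$ whenever $\omega_{ij}^0=0$, and $|\hat\omega_{ij}-\omega_{ij}^0|\le2\lambda$ always. This proves the entrywise bound and the statement on signs. The error matrix is symmetric with at most $\deg\boldsymbol\Omega_0+1$ nonzero entries per row, and its spectral norm is at most its largest absolute row sum. ∎

### A.6 Proof of Theorem 3

Take $b=g$ in Proposition 2. Then $r=\lfloor z/(2g)\rfloor-1=\lfloor(\kappa-3)/4\rfloor\ge1$ and $b/p=1/\kappa$. The matrices $\boldsymbol\Omega_A$ are at spectral distance at least $2p\kappa^{-3/2}$ from one another.

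The law of the data, and hence of the returned list, is the same for all $A$. Any one matrix has the support of at most one $\boldsymbol\Omega_A$, and it lies at distance less than $p\kappa^{-3/2}$ from at most one. A list of $L$ matrices therefore achieves one of these two goals for at most $2L$ sets $A$. Averaging over the $\binom{2r}{r}$ sets gives one for which this has probability at most $2L/\binom{2r}{r}$. ∎

### A.7 Proof of Theorem 4

**Construction.** Remove repeated clauses, and add the clause $v\vee\bar v$ for each variable $v$. Let $k'=O(k^3)$ be the resulting number of clauses, and put
$$
g=k'+2,\qquad m=2g,\qquad d=2km+k',\qquad p=2d+g+2 .
$$
Then $z=2km+m-1$ and $p=1+z+d=(8k+3)g-2$, so $\kappa\le8k+3$.

The indices consist of an anchor $o$, a core of size $z$, a class of size $m$ for each of the $2k$ literals, and one index for each clause. Choose a representative in every literal class. Define symmetric values $\theta_{ij}$, $i\ne j$, as follows.

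- Pairs within the core, and pairs joining $o$ to the core, have value $0$.
- Each literal index has value $1$ with $km+m-1$ core indices and value $-1$ with the other $km$.
- Two literal indices have value $-2$ if they share a class and $0$ otherwise.
- Each clause index has value $0$ with $z-1$ core indices and value $1$ with the representatives of its literals.
- All other pairs are *blocked* and receive the distinct values $10,10^2,10^3,\dots$.

For $\mathbf a\in\mathbb R^p$, call a pair *tight* if $a_i+a_j=\theta_{ij}$, and let $Z_i$ be the set of tight partners of $i$. Call $\mathbf a$ a *solution* if $|Z_i|\ge z$ for all $i$.

**Description of the solutions.** In a solution, no blocked pair is tight. Indeed, given a tight pair $ij$, choose $l\in Z_j\setminus\{i\}$. Then choose $l'\in(Z_i\cap Z_l)\setminus\{j\}$, which is possible because $|Z_i\cap Z_l|\ge g\ge2$. The four indices are distinct, and
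$$
\theta_{ij}+\theta_{ll'}=\theta_{jl}+\theta_{l'i}.
$$
If any of these pairs were blocked, the largest blocked value would exceed the sum of the absolute values of the other three, contradicting this identity.

It follows that $Z_o$ is the whole core, on which $\mathbf a$ must equal $-a_o$. For a core index $j$, the set $Z_o\cap Z_j$ is nonempty, so some pair within the core is tight. Thus $\mathbf a$ vanishes at $o$ and on the core. Each of the remaining $d<z$ indices must have a tight partner in the core. Hence $a_i=\pm1$ at literal indices and $a_i=0$ at clause indices.

Let $n_\pm$ be the numbers of literal indices with value $\pm1$, and let $n_\pm(K)$ be the numbers in a class $K$. A negative index in $K$ has
$$
km+\{n_+-n_+(K)\}+\{m-n_+(K)-1\}
$$
tight partners. Its constraint is therefore
$$
n_+\ge km+2n_+(K). \tag{A.8}
$$
A positive index in $K$ other than the representative has $km+m-1+n_--n_-(K)$ tight partners. Its constraint is
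$$
n_-\ge km+n_-(K). \tag{A.9}
$$

Some index is of one of these two kinds. Since $km>2k$, the constraint for either kind forces an index of the other kind to exist. As $n_++n_-=2km$, we conclude that $n_+=n_-=km$. By (A.8), a class containing a negative index is entirely negative. So $\mathbf a$ is constant on classes, and exactly $k$ classes are positive.

A clause index has at least $z$ tight partners exactly when one of its literals is positive. The added clauses then force exactly one positive literal for each variable. Thus the positive classes form a satisfying assignment. Conversely, the same counts show that every satisfying assignment defines a solution.

**Passage to covariance matrices.** Let $\Lambda=p\max_{i\ne j}|\theta_{ij}|$, and put $\tau_{ij}=\theta_{ij}+2\Lambda$ for $i\ne j$ and $\tau_{ii}=0$. The symmetric matrices with variation matrix $\mathbf T$ are exactly those of the form
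$$
\omega_{ii}=\Lambda+a_i,\qquad\omega_{ij}=\tfrac12(a_i+a_j-\theta_{ij})\quad(i\ne j),\qquad \mathbf a\in\mathbb R^p .
$$
For $\mathbf a\in\{0,\pm1\}^p$, such a matrix is strictly diagonally dominant with positive diagonal, and hence positive definite. In particular, $\mathbf T$ is the variation matrix of a covariance matrix.

The degree is at most $d$ exactly when $\mathbf a$ is a solution, and row $o$ then has exactly $d$ nonzero off-diagonal entries. The entries of $\mathbf T$ have $O(p^2)$ digits, and $p$ is polynomial in $k$. The complexity statements now follow from $\kappa\le8k+3$. ∎
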